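\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ql}[2]{\langle\overrightarrow{#1},\overrightarrow{#2}\rangle}

\title{The universality of convex combinations of firmly nonexpansive mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that every nonexpansive self-mapping of a bounded metric space is a restriction of the midpoint of two firmly nonexpansive retractions of a hyperbolic space. Even in a Busemann space, such a midpoint may have a fixed point without being asymptotically regular. In CAT(0) spaces, where two mappings are known to behave well, universality sets in at exactly four: every isometry of a bounded complete CAT(0) space is a restriction of a convex combination of four metric projections. We also answer a question of Sipo\c s by proving that the firmly nonexpansive mappings of a CAT(0) space are closed under convex combinations if and only if the space is isometric to a convex subset of a Hilbert space. Nevertheless, the minimal displacement is subadditive under compositions and convex combinations of such mappings in every complete CAT(0) space.
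\end{abstract}

\section{Introduction and preliminaries}

Many iterative methods of nonlinear analysis are assembled from projections and resolvents by taking compositions and convex combinations. In Hilbert spaces, and in uniformly convex Banach spaces \cite{BruRei77,Rei83}, their good behaviour is explained by the existence of a well-behaved class of mappings which contains the building blocks and is stable under these operations. One would like to have such a class in geodesic spaces as well.

A {\it geodesic} in a metric space $(X,d)$ is a mapping $\gamma:[0,1]\to X$ with $d(\gamma(t),\gamma(t'))=|t-t'|\,d(\gamma(0),\gamma(1))$ for all $t,t'$. By a {\it hyperbolic space} we shall mean a metric space in which a geodesic $\gamma_{xy}$ from $x$ to $y$ has been chosen for all $x,y$, in such a way that:
\begin{enumerate}[(H1)]
\item reversals and (affinely reparametrized) restrictions of chosen geodesics are chosen geodesics;
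\item for any chosen geodesics $\gamma,\gamma'$, the function $t\mapsto d(\gamma(t),\gamma'(t))$ is convex.
\end{enumerate}
These are the spaces with a reversible, consistent, convex bicombing of \cite{DesLan15}; in particular, they are $W$-hyperbolic in the sense of \cite{Koh05}. We write $(1-t)x\oplus ty$ for $\gamma_{xy}(t)$, and we form convex combinations of mappings pointwise. A {\it Busemann space} is a hyperbolic space which has no geodesics besides the chosen ones. The main examples are the strictly convex normed spaces and the {\it CAT(0) spaces}, i.e. the geodesic spaces in which, for any geodesic $\gamma$, any point $z$ and any $t\in[0,1]$,
\begin{equation}\label{cn}
d^2(z,\gamma(t))\leq(1-t)d^2(z,\gamma(0))+td^2(z,\gamma(1))-t(1-t)d^2(\gamma(0),\gamma(1)).
\end{equation}
In a CAT(0) space one has the Cauchy--Schwarz inequality (see \cite{BerNik08})
\begin{equation}\label{cs}
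\ql{xy}{uv}:=\tfrac12\left(d^2(x,v)+d^2(y,u)-d^2(x,u)-d^2(y,v)\right)\leq d(x,y)\,d(u,v).
\end{equation}

We shall need two further classical facts; all spaces are assumed nonempty. By Kirk's theorem \cite{Kir03}, any nonexpansive self-mapping of a bounded complete CAT(0) space has a fixed point. By Reshetnyak's gluing theorem \cite[Theorem II.11.1]{BriHae99}, if two complete CAT(0) spaces $X_1,X_2$ are glued along isometric copies of a closed convex set $A$, then the result is a complete CAT(0) space. It contains $X_1$ and $X_2$ isometrically, and
\begin{equation}\label{glue}
d(p,q)=\inf_{a\in A}\,(d(p,a)+d(a,q))\qquad\text{for }p\in X_1,\ q\in X_2.
\end{equation}

\begin{definition}[cf. \cite{AriLeuLop14}]
A self-mapping $F$ of a hyperbolic space $X$ is {\em firmly nonexpansive} if for all $x,y\in X$ and $t\in[0,1]$,
$$d(Fx,Fy)\leq d((1-t)x\oplus tFx,(1-t)y\oplus tFy).$$
\end{definition}

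In a CAT(0) space, the metric projection $P_A$ onto a nonempty complete convex set $A$ is firmly nonexpansive \cite[Proposition 3.1]{AriLeuLop14}. Moreover \cite{AriLopNic15}, any firmly nonexpansive mapping $F$ of such a space satisfies {\it property $(P_2)$}, namely
\begin{equation}\label{p2}
d^2(Fx,Fy)\leq\ql{xy}{FxFy}\qquad\text{for all }x,y.
\end{equation}
By \eqref{cs}, this property implies nonexpansivity. For a projection, it gives
\begin{equation}\label{pyth}
d^2(x,a)\geq d^2(x,P_Ax)+d^2(P_Ax,a)\qquad\text{for all }a\in A.
\end{equation}

For a self-mapping $T$, we denote by $Fix(T)$ its set of fixed points and by $\tau(T):=\inf_xd(x,Tx)$ its {\it minimal displacement}. We call $T$ {\it asymptotically regular} if $d(T^nx,T^{n+1}x)\to0$ for all $x$. A bounded sequence $(x_n)$ in a complete CAT(0) space {\it $\Delta$-converges} to $x$ if, for each subsequence $(x_{n_k})$, the point $x$ is the unique minimizer of $\limsup_kd(\cdot,x_{n_k})$.

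In a bounded hyperbolic space, every firmly nonexpansive mapping is asymptotically regular \cite{AriLeuLop14}, and so is every proper convex combination of the identity with a nonexpansive mapping \cite{GoeKir83}. For convex combinations of two firmly nonexpansive mappings, Sipo\c s obtained the following.

\begin{theorem}[cf. {\cite[Theorems 3.1 and 3.4]{Sip18}}]\label{th-sipos}
Let $X$ be a complete CAT(0) space, let $F_1,F_2:X\to X$ satisfy property $(P_2)$ and let $\lambda\in(0,1)$. If $T:=(1-\lambda)F_1\oplus\lambda F_2$ has a fixed point, then $T$ is asymptotically regular and each of its orbits $\Delta$-converges to a fixed point.
\end{theorem}

His proof turns $T$ into a composition of two mappings of a weighted Cartesian square, to which \cite{AriLopNic15} applies. He left open whether $T$ is itself firmly nonexpansive, or satisfies property $(P_2)$, when $F_1$ and $F_2$ do. Closure under convex combinations was later established for a weaker notion by B\"erd\"ellima, Lauster and Luke \cite{BerLauLuk21}, in the presence of a common fixed point. For compositions, Lytchak and Petrunin \cite{LytPet22} proved that a product of two projections is always asymptotically regular, whereas a product of three may reverse a segment or rotate a disc.

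The paper \cite{Sip18} also draws attention to a group of Hilbert space results which do not assume that $T$ has a fixed point. Compositions and convex combinations of asymptotically regular firmly nonexpansive mappings are asymptotically regular \cite{Bau03,BauMarMofWan12}, which settles the problem of {\it inconsistent feasibility} there. More generally, the minimal displacement of such a combination is controlled by those of its constituents \cite{BauMou18,BauMou20}.

{\it Our aim is to show that convex combinations of firmly nonexpansive mappings of geodesic spaces can be as complicated as arbitrary nonexpansive mappings, and to find exactly how many terms this takes.}

In Section~\ref{sec:join} we build a hyperbolic space out of two joins of a convex set with itself. In Section~\ref{sec:glue} we build CAT(0) spaces in which three successive projections realize a prescribed isometry. We also reverse the reduction of \cite{Sip18}, by turning a projection into a convex combination.

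The main results are in Section~\ref{sec:res}. Theorem~\ref{th-univ} states that {\it every} nonexpansive self-mapping of a bounded metric space is a restriction of the midpoint of two firmly nonexpansive retractions of a hyperbolic space. Theorem~\ref{th-bus} shows that Theorem~\ref{th-sipos} is false in Busemann spaces. In CAT(0) spaces, a convex combination of four metric projections can reproduce any isometry of a bounded complete space (Theorem~\ref{th-four}), and the limiting distances along any bounded orbit of a nonexpansive mapping (Corollary~\ref{cor-four}). Hence no class which contains the projections and is closed under convex combinations can guarantee asymptotic regularity there, even for its members which have fixed points. Theorem~\ref{th-flat} answers the question of \cite{Sip18} for each individual CAT(0) space: closure holds exactly when the space is flat. Finally, Theorem~\ref{th-disp} bounds the minimal displacement in all complete CAT(0) spaces, and Corollary~\ref{cor-pos} deduces a result on inconsistent feasibility and shows that the number four cannot be lowered.

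\section{The double join of a convex set}\label{sec:join}

Descombes and Lang \cite{DesLan16} observed, using a tetrahedron in $\ell_\infty^3$, that in a hyperbolic space the diagonals of a flat strip need not meet. The construction below exploits this phenomenon.

Throughout the section, $(E,\|\cdot\|)$ is a Banach space and $C$ is a nonempty closed convex subset of its closed unit ball. We also fix a seminorm $\|\cdot\|_*$ on $E$ which comes from a positive semidefinite symmetric bilinear form and satisfies $\|\cdot\|_*\leq\frac1{10}\|\cdot\|$. It serves only to obtain Busemann spaces, and may be taken to be zero on a first reading.

Put $V:=\R\times E\times E$. For $x\in C$, set
$$x^0:=(0,x,0),\qquad x^\pm:=(\pm1,0,x),$$
and denote by $C^0$, $C^\pm$ the resulting copies of $C$. Define
$$Z^\pm:=\{mx^0+(1-m)a^\pm\mid x,a\in C,\ m\in[0,1]\},\qquad Z:=Z^-\cup Z^+.$$
The sets $Z^\pm$ are bounded, closed and convex in $V$, and their intersection is $C^0$. For $p=(s,z,w)\in Z$, put
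$$y(p):=z+w,\qquad\nu(p):=\sqrt{s^2+\|w\|_*^2}.$$
Then $y(p)\in C$, $\|w\|\leq|s|\leq1$ and $|s|\leq\nu(p)\leq2|s|$.

We now choose a path $\gamma_{pp'}:[0,1]\to Z$ for all $p,p'\in Z$. If both points lie in $Z^-$, or both lie in $Z^+$, it is the affine path. Otherwise, put
\begin{equation}\label{cross}
\theta:=\frac{\nu(p)}{\nu(p)+\nu(p')},\qquad\xi:=(1-\theta)y(p)+\theta y(p')\in C,
\end{equation}
and let $\gamma_{pp'}$ run affinely from $p$ to $\xi^0$ on $[0,\theta]$ and from $\xi^0$ to $p'$ on $[\theta,1]$. In both cases $y\circ\gamma_{pp'}$ is affine, and in the second one $\nu(\gamma_{pp'}(t))$ is proportional to $|t-\theta|$. It follows that this family of paths is closed under reversals and restrictions.

Let $\mathcal H$ be the Hilbert space obtained from $(E,\|\cdot\|_*)$ by passing to the quotient and completing, and write $[x]$ for the class of $x$. Let $K$ be the CAT(0) space made of two copies of $\R\times\mathcal H$ glued at their origins. Define $\pi:Z\to K$ by sending $(s,z,w)$ to $(s,[w])$, taken in the first copy for points of $Z^-$ and in the second for points of $Z^+$. Then $\pi$ maps the chosen paths to geodesics, and hence so does
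$$\Pi:Z\to K\times\mathcal H,\qquad\Pi(p):=(\pi(p),[y(p)]),$$
where the product carries its usual CAT(0) metric. For $p=(s,z,w)$ and $p'=(s',z',w')$ in $Z$, define the pseudometrics
\begin{align*}
k(p,p')&:=d_K(\pi(p),\pi(p')),\\
\rho(p,p')&:=d_{K\times\mathcal H}(\Pi(p),\Pi(p')),\\
G(p,p')&:=7k(p,p')+\|y(p)-y(p')\|,\\
H(p,p')&:=4|s-s'|+\|z-z'\|+\|w-w'\|+7\|w-w'\|_*,
\end{align*}
and put
$$d:=\max(G,H)+\rho.$$

\begin{proposition}\label{prop-join}
With the above definitions:
\begin{enumerate}[(i)]
\item $(Z,d)$ is a bounded complete metric space, separable if $E$ is, and for all $x,x'\in C$ we have $d(x^0,x'^0)=\|x-x'\|+\|x-x'\|_*$;
\item the chosen paths make $(Z,d)$ into a hyperbolic space;
\item if $\|\cdot\|_*$ is a norm, then $(Z,d)$ is a Busemann space.
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}[(i)]
\item We have that $|s-s'|\leq k(p,p')\leq2|s-s'|+\|w-w'\|$. Thus $d$ is bi-Lipschitz equivalent to $H$, which comes from a complete norm on $V$. The formula is immediate.

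\item We first note that
\begin{equation}\label{dom}
H(p,p')\leq G(p,p')\qquad\text{whenever }p'\in C^0.
\end{equation}
Indeed, in this case $s'=0$ and $w'=0$, so $\|w-w'\|\leq|s-s'|\leq k(p,p')$ and $\|z-z'\|\leq\|y(p)-y(p')\|+k(p,p')$. It remains to observe that $4+1+1+\frac7{10}\leq7$.

Let $\gamma,\gamma'$ be chosen paths, and regard all our pseudometrics, evaluated at $(\gamma(t),\gamma'(t))$, as functions of $t$. The functions $k$ and $\rho$ are convex, being distances between geodesics of CAT(0) spaces. Since $y$ is affine along both paths, $G$ is convex too.

Each of the two paths is affine in $V$ except for at most one break, at which it lies in $C^0$. Therefore the continuous function $M:=\max(G,H)$ is convex on each of the intervals into which the breaks divide $[0,1]$. At a break $t_0$ we have $M(t_0)=G(t_0)$ by \eqref{dom}. As $M\geq G$ everywhere, the one-sided derivatives satisfy
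$$M'_-(t_0)\leq G'_-(t_0)\leq G'_+(t_0)\leq M'_+(t_0).$$
So $M$ is convex on $[0,1]$, and so is $d=M+\rho$.

Comparing $\gamma:=\gamma_{pp'}$ with constant paths, we get $d(p,\gamma(t))\leq td(p,p')$ and $d(\gamma(t),p')\leq(1-t)d(p,p')$. By the triangle inequality, both are equalities. Applying this to the restrictions of $\gamma$, we see that $\gamma$ is a geodesic.

\item In this case $\Pi$ is injective. Suppose that $d(p,q)+d(q,p')=d(p,p')$. Since both summands of $d$ satisfy the triangle inequality, the same equality holds for $\rho$. Hence $\Pi(q)$ lies on $\Pi\circ\gamma_{pp'}$, the unique geodesic from $\Pi(p)$ to $\Pi(p')$, and so $q$ lies on $\gamma_{pp'}$.\qedhere
\end{enumerate}
\end{proof}

\begin{proposition}\label{prop-retr}
Let $N:C\to C$ be such that for all $x,x'\in C$,
\begin{equation}\label{hyp}
\|Nx-Nx'\|+9\|Nx-Nx'\|_*+\|x-x'\|_*\leq\|x-x'\|.
\end{equation}
Then there are firmly nonexpansive retractions $F_1$ of $Z$ onto $C^-$ and $F_2$ of $Z$ onto $C^+$ such that for all $x\in C$,
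$$\tfrac12F_1x^0\oplus\tfrac12F_2x^0=(Nx)^0.$$
\end{proposition}

\begin{proof}
We first define $F:=F_1$. For $p=mx^0+(1-m)a^-\in Z^-$, put
$$Fp:=(mNx+(1-m)a)^-.$$
This is well defined, since $p$ determines $m$, determines $x$ if $m>0$, and determines $a$ if $m<1$. Clearly $F$ fixes $C^-$ pointwise.

Let now $p\in Z^+\setminus C^0$. Consider $\Psi:C\to C$ given by
$$\Psi x:=(1-\theta(x))y(p)+\theta(x)Nx,\qquad\theta(x):=\frac{\nu(p)}{\nu(p)+\nu((Nx)^-)}.$$
We have $\nu(p)\leq2$, while $x\mapsto\nu((Nx)^-)$ is at least $1$ and is $\frac1{10}$-Lipschitz. So $\theta$ is at most $\frac23$ and is $\frac1{40}$-Lipschitz. As $C$ has diameter at most $2$, the mapping $\Psi$ is Lipschitz with constant $\frac23+\frac1{20}<1$. Let $x$ be its fixed point and put $Fp:=(Nx)^-$. By \eqref{cross}, the chosen geodesic from $p$ to $Fp$ has its break at $x^0$.

Note that $x^0-(Nx)^-=(1,x,-Nx)$. So in both cases there are $x\in C$ and $m\geq0$ (in the second case, $m=1/(1-\theta(x))$) such that for all small $t>0$,
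$$p_t:=\gamma_{p,Fp}(1-t)=Fp+tm(1,x,-Nx)\in Z^-.$$
Let $p'\in Z$ be another point, with corresponding $x'$, $m'$ and $p'_t$. Set
$$\mu:=m-m',\qquad\zeta:=mx-m'x',\qquad\eta:=mNx-m'Nx'.$$

\noindent{\bf Claim:} We have that $\|\eta\|+9\|\eta\|_*+\|\zeta\|_*\leq\|\zeta\|+3|\mu|$.\\
{\bf Proof of claim:} Write $\zeta=m'(x-x')+\mu x$ and $\eta=m'(Nx-Nx')+\mu Nx$. By \eqref{hyp}, the left hand side is at most $m'\|x-x'\|+2|\mu|$, and $m'\|x-x'\|\leq\|\zeta\|+|\mu|$.\hfill$\blacksquare$\\[1mm]

The vector $Fp-Fp'$ has the form $(0,0,e)$, and $p_t-p'_t=(t\mu,t\zeta,e-t\eta)$. Therefore
$$H(p_t,p'_t)\geq H(Fp,Fp')+t\left(4|\mu|+\|\zeta\|-\|\eta\|-7\|\eta\|_*\right).$$
On $Z^-$, the pseudometric $\rho$ comes from the seminorm $\sqrt{s^2+\|w\|_*^2+\|z+w\|_*^2}$, so
$$\rho(p_t,p'_t)\geq\rho(Fp,Fp')-t\left(|\mu|+\|\zeta\|_*+2\|\eta\|_*\right).$$
Finally, $G(Fp,Fp')=7\|e\|_*+\|e\|=H(Fp,Fp')$. Adding the two inequalities and using the claim, we get that for all small $t>0$,
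$$d(p_t,p'_t)\geq H(Fp,Fp')+\rho(Fp,Fp')=d(Fp,Fp').$$
Thus the convex function $t\mapsto d(\gamma_{p,Fp}(t),\gamma_{p',Fp'}(t))$ has a local, and hence a global, minimum at $t=1$. This means that $F$ is firmly nonexpansive.

The mapping $\sigma(s,z,w):=(-s,z,w)$ is an isometry of $Z$ which preserves the chosen geodesics, so $F_2:=\sigma\circ F_1\circ\sigma$ is a firmly nonexpansive retraction onto $C^+$. We have $F_1x^0=(Nx)^-$ and $F_2x^0=(Nx)^+$, and by \eqref{cross} the midpoint of these points is $(Nx)^0$.
\end{proof}

\section{The twisted gluing of CAT(0) spaces}\label{sec:glue}

The {\it double} of a complete CAT(0) space $X$ along a nonempty closed convex set $A$ is obtained by gluing a second copy of $X$ to it along $A$. It comes with a {\it reflection} $\sigma$, the isometry which exchanges the two copies and fixes $A$. In the double, projecting onto $A$ becomes a convex combination.

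\begin{lemma}\label{lem-double}
Let $\lambda\in(0,1)$ and let $p,p'\in X$ be such that $P_Ap=P_Ap'=:u$ and $(1-\lambda)d(p,u)=\lambda d(p',u)$. Then $(1-\lambda)p\oplus\lambda\sigma p'=u$.
\end{lemma}

\begin{proof}
By \eqref{glue}, $d(p,\sigma p')=d(p,u)+d(u,\sigma p')$. So $u$ lies on the geodesic from $p$ to $\sigma p'$, and $d(p,u)=\lambda d(p,\sigma p')$.
\end{proof}

For the rest of the section, $X$ is a bounded complete CAT(0) space and $g:X\to X$ is a distance-preserving mapping. The idea of closing up three flat cylinders with a twist is due to Lytchak and Petrunin \cite{LytPet22}. The next proposition carries it out for arbitrary $X$ and $g$.

\begin{proposition}\label{prop-twist}
There are a complete CAT(0) space $Z_0$, a number $L>0$ and isometric embeddings $e_1,e_2:\R\times X\to Z_0$ such that for all $x,x'\in X$:
\begin{enumerate}[(i)]
\item $e_1(-L,x)=e_2(-L,x)$;
\item for all $a,b\geq L$, we have $d(e_1(a,x),e_2(b,x'))\geq a+b$, with equality if $x'=gx$.
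\end{enumerate}
\end{proposition}

\begin{proof}
Let $o$ be a fixed point of $g$ and put $O:=(0,o)$. The sets
$$K^\pm:=\{(t,x)\in\R\times X\mid\pm t\geq\sqrt3\,d(x,o)\}$$
are closed and convex. Let $Y$ be the complete CAT(0) space obtained by gluing to $\R\times X$, along $K^+$, a new copy of $[0,\infty)\times X$. Let $B$ be the subset $\{0\}\times X$ of the new copy. We write $|p|$ for $d(p,O)$.\\[1mm]

\noindent{\bf Claim:} For all $p\in K^-$, $k\in K^+$ and $q\in B$, we have $d(p,k)\geq|k|$ and $d(p,q)=|p|+|q|$.\\
{\bf Proof of claim:} On each of the two pieces of $Y$, the mapping $(t,x)\mapsto(t,d(x,o))$ into the Euclidean plane is nonexpansive and preserves the distance to the origin. The images of $k$, $q$ and $p$ lie on rays with polar angles in $[0,\pi/6]$, $\{\pi/2\}$ and $[5\pi/6,\pi]$, respectively. Hence
$$d(p,k)\geq|k|,\qquad d(p,k)\geq|p|+\tfrac12|k|,\qquad d(k,q)\geq|q|-\tfrac12|k|.$$
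Adding the last two inequalities and using \eqref{glue}, we get $d(p,q)\geq|p|+|q|$. The reverse inequality is clear.\hfill$\blacksquare$\\[1mm]

By the claim, geodesics from $K^-$ to $B$ pass through $O$, so the closed set $W:=K^-\cup B$ is convex in $Y$. Let $\phi:W\to W$ be the identity on $K^-$ and $(0,x)\mapsto(0,gx)$ on $B$. Since $go=o$, the claim also shows that $\phi$ preserves distances; in particular, $\phi(W)$ is closed and convex.

Let $Z_0$ be obtained from two copies $Y_1,Y_2$ of $Y$ by identifying each $w\in W\subseteq Y_1$ with $\phi(w)\in Y_2$. Let $e_j$ be the inclusion of $\R\times X$ into $Y_j$, and take $L>\sqrt3\operatorname{diam}X$. Then $(-L,x)\in K^-$, which gives (i).

For (ii), the points $k:=(a,x)$ and $k':=(b,x')$ lie in $K^+$, and
$$d(e_1(k),e_2(k'))=\inf_{w\in W}\,\left(d_Y(k,w)+d_Y(\phi(w),k')\right).$$
By the claim, a point $w\in K^-$ may be replaced by $O\in B$ without increasing the sum. For $w=(0,x'')\in B$, the sum equals
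$$\sqrt{a^2+d^2(x,x'')}+\sqrt{b^2+d^2(gx'',x')}.$$
This is at least $a+b$, and it equals $a+b$ when $x''=x$ and $x'=gx$.
\end{proof}

In order to apply Lemma~\ref{lem-double} twice, we need three projections in which the last set is contained in the preceding one. An extra coordinate achieves this. Put $Z_1:=Z_0\times\R$ and define, for $a,b\in\R$ and $x\in X$,
$$u_b(x):=(e_2(b,x),b),\qquad i(x):=u_{-L}(x),\qquad v_{a,b}(x):=(e_1(a,x),a+2b).$$
The sets
$$I:=i(X),\qquad A_{a,b}:=v_{a,b}(X),\qquad S:=\{u_b(x)\mid b\in\R,\ x\in X\}$$
are closed and convex. The first two are isometric to $X$, and $I\subseteq S$.

\begin{lemma}\label{lem-three}
For all $a,b>L$ and $x\in X$:
\begin{enumerate}[(i)]
\item $P_{A_{a,b}}i(x)=v_{a,b}(x)$;
\item $P_Sv_{a,b}(x)=u_b(gx)$ and $d(v_{a,b}(x),u_b(gx))=\sqrt2\,(a+b)$;
\item $P_Iu_b(x)=i(x)$ and $d(u_b(x),i(x))=\sqrt2\,(b+L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
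By Proposition~\ref{prop-twist}.(i), $i(x)=(e_1(-L,x),-L)$. So (i) is a statement about the product $e_1(\R\times X)\times\R$, where it is obvious. The same goes for (iii), with $e_2$ in place of $e_1$.

For (ii), Proposition~\ref{prop-twist}.(ii) gives, for all $b'>L$ and $x'\in X$,
$$d^2(v_{a,b}(x),u_{b'}(x'))\geq(a+b')^2+(a+2b-b')^2\geq2(a+b)^2,$$
with equality throughout when $(b',x')=(b,gx)$. Thus $u_b(gx)$ is a local minimizer on $S$ of the convex function $d(v_{a,b}(x),\cdot)$, and hence a global one.
\end{proof}

\section{Asymptotic results}\label{sec:res}

We start with combinations of two mappings in hyperbolic and Busemann spaces, and then turn to CAT(0) spaces.

\begin{theorem}\label{th-univ}
Any bounded metric space $M$ embeds isometrically into a bounded complete hyperbolic space $Z$ with the following property. For every nonexpansive $N:M\to M$ there are firmly nonexpansive retractions $F_1,F_2$ of $Z$ onto closed convex subsets such that $T:=\frac12F_1\oplus\frac12F_2$ coincides with $N$ on $M$.

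If $M$ is a closed convex subset of a Banach space, we may arrange in addition that $T(Z)\subseteq M$, so that every orbit of $T$ is, after one step, an orbit of $N$.
\end{theorem}

\begin{proof}
Suppose first that $M$ is a closed convex subset of a Banach space. After rescaling, it lies in the unit ball. Apply Propositions~\ref{prop-join} and~\ref{prop-retr} with $C:=M$ and $\|\cdot\|_*:=0$. Then $x\mapsto x^0$ is an isometric embedding, and \eqref{hyp} says exactly that $N$ is nonexpansive. Moreover, $\nu=1$ on $C^\pm$, so by \eqref{cross} the midpoint of a point of $C^-$ and a point of $C^+$ lies in $C^0$.

In general, after rescaling, the Kuratowski embedding places $M$ isometrically in the closed unit ball $C$ of $\ell_\infty(M)$. Each coordinate of $N$ extends to a $1$-Lipschitz function $C\to[-1,1]$, by McShane's formula and truncation. So $N$ extends to a nonexpansive self-mapping of $C$, to which the first case applies.
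\end{proof}

For instance, $M:=[-1,1]$ and $Nx:=-x$ give a compact hyperbolic space on which the midpoint of two firmly nonexpansive mappings has both a fixed point and orbits of period two. Uniqueness of geodesics does not restore asymptotic regularity.

\begin{theorem}\label{th-bus}
There are a bounded, complete, separable Busemann space $Z$, firmly nonexpansive retractions $F_1,F_2$ of $Z$ and a point $p\in Z$ such that $T:=\frac12F_1\oplus\frac12F_2$ has a fixed point, but $d(T^np,T^{n+1}p)\geq1$ for all $n\in\N$.
\end{theorem}

\begin{proof}
Let $E$ be the space of convergent real sequences $x=(x_j)_{j\geq1}$, with
$$\|x\|:=\sup_j|x_j|+\sum_j2^{-j}|x_j|,\qquad\|x\|_*:=\frac1{10}\Big(\sum_j16^{-j}x_j^2\Big)^{1/2}.$$
Then $\|\cdot\|_*$ is a norm and $10\|x\|_*\leq\sum_j4^{-j}|x_j|\leq\|x\|$. Let $C$ be the closed unit ball of $E$. By Proposition~\ref{prop-join}, the corresponding space $Z$ is as required.

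The linear mapping given by $(Nx)_j:=-(1-2^{-j})x_j$ satisfies $\|Nx\|_*\leq\|x\|_*$ and
$$\|Nx\|\leq\|x\|-\sum_j4^{-j}|x_j|\leq\|x\|-10\|x\|_*.$$
So it maps $C$ into $C$ and satisfies \eqref{hyp}. Take $F_1,F_2$ from Proposition~\ref{prop-retr}. Since $N$ fixes the origin, $T$ has a fixed point. Let $x:=(\frac12,\frac12,\ldots)\in C$ and $p:=x^0$. The coordinates of $N^nx$ converge to $(-1)^n/2$, and therefore $d(T^np,T^{n+1}p)\geq\|N^nx-N^{n+1}x\|\geq1$.
\end{proof}

Similarly, for $\eps\in(0,1)$ one may take $E:=\R$, $C:=[-1,1]$, $\|x\|_*:=\eps|x|/10$ and $Nx:=-(1-\eps)x$. Letting $\eps\to0$, we see that even for compact Busemann spaces there is no rate of asymptotic regularity which depends only on a bound for the distance to a fixed point, as the rate in \cite{Sip18} does.

In CAT(0) spaces, Theorem~\ref{th-sipos} rules out such examples. They reappear as soon as the operation is performed a second time.

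\begin{theorem}\label{th-four}
Let $X$ be a bounded complete CAT(0) space, let $g:X\to X$ preserve distances and let $\lambda,\mu,\mu'\in(0,1)$. Then there are a complete CAT(0) space $Z$ which contains $X$ isometrically and closed convex sets $A_1,\ldots,A_4\subseteq Z$, each isometric to $X$, such that
$$T:=(1-\lambda)\big((1-\mu)P_{A_1}\oplus\mu P_{A_2}\big)\oplus\lambda\big((1-\mu')P_{A_3}\oplus\mu'P_{A_4}\big)$$
coincides with $g$ on $X$.
\end{theorem}

\begin{proof}
We use the notation of Section~\ref{sec:glue}, and embed $X$ by means of $i$. Let $Z_2$ be the double of $Z_1$ along $S$, with reflection $\sigma$. Let $Z$ be the double of $Z_2$ along $I$, with reflection $\sigma'$. Both reflections fix $I$ pointwise.

Choose $b,b'>L$ with $(1-\lambda)(b+L)=\lambda(b'+L)$, and then $a,a'>L$ with $(1-\mu)(a+b)=\mu(a'+b)$. Put $A_1:=A_{a,b}$ and $A_2:=\sigma(A_{a',b})$. Let $x\in X$. By Lemma~\ref{lem-three}.(i),
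$$P_{A_1}i(x)=v_{a,b}(x),\qquad P_{A_2}i(x)=\sigma v_{a',b}(x).$$
By Lemma~\ref{lem-three}.(ii) and Lemma~\ref{lem-double},
$$(1-\mu)P_{A_1}i(x)\oplus\mu P_{A_2}i(x)=u_b(gx).$$
Repeat this construction with $b',\mu'$ in place of $b,\mu$, and let $A_3,A_4$ be the images under $\sigma'$ of the two resulting subsets of $Z_2$. Then
$$(1-\mu')P_{A_3}i(x)\oplus\mu'P_{A_4}i(x)=\sigma'u_{b'}(gx).$$
By Lemma~\ref{lem-three}.(iii) and Lemma~\ref{lem-double},
$$Ti(x)=(1-\lambda)u_b(gx)\oplus\lambda\sigma'u_{b'}(gx)=i(gx).\qedhere$$
\end{proof}

Taking $X:=[-1,1]$ and $gx:=-x$, we obtain four segments for which the method of averaged projections, in the above form, has a fixed point but also an orbit of period two. Such an orbit is neither asymptotically regular nor $\Delta$-convergent. Although Theorem~\ref{th-four} realizes only distance-preserving mappings exactly, it captures the limiting behaviour of all nonexpansive ones.

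\begin{corollary}\label{cor-four}
Let $(x_n)$ be a bounded orbit of a nonexpansive self-mapping of a CAT(0) space. Then there is a convex combination $T$ of four metric projections in a complete CAT(0) space which has a fixed point and an orbit $(y_n)$ such that for all $n,k\in\N$,
$$d(y_n,y_{n+k})=\lim_{m\to\infty}d(x_m,x_{m+k}).$$
\end{corollary}

\begin{proof}
The limits exist by monotonicity. Fix a Banach limit $\operatorname{LIM}$ and a closed ball which contains the orbit. On the set of all sequences in this ball, consider the pseudometric $(\operatorname{LIM}_md^2(p_m,q_m))^{1/2}$. Termwise geodesics are geodesics and satisfy \eqref{cn}, so the completion $X$ of the metric quotient is a bounded complete CAT(0) space. The shift induces a distance-preserving mapping $g$ of $X$, which has a fixed point by Kirk's theorem. The $g$-orbit of the class of $(x_m)$ has the stated distances, and it remains to apply Theorem~\ref{th-four}.
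\end{proof}

These results already show that the question of \cite{Sip18} has a negative answer in some spaces. In fact, the answer is negative in every CAT(0) space which is not flat.

\begin{theorem}\label{th-flat}
For a CAT(0) space $X$, the following are equivalent:
\begin{enumerate}[(i)]
\item the firmly nonexpansive self-mappings of $X$ are closed under convex combinations;
\item the self-mappings of $X$ with property $(P_2)$ are closed under convex combinations;
\item for every geodesic segment $A$, every $b\in X$ and every $\lambda\in(0,1)$, the mapping $(1-\lambda)P_A\oplus\lambda P_{\{b\}}$ satisfies property $(P_2)$;
\item $X$ is isometric to a convex subset of a Hilbert space.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (iv), both classes consist of the self-mappings $F$ for which $2F-\mathrm{id}$ is nonexpansive, so (i) and (ii) hold. Each of these implies (iii). Assume now (iii).\\[1mm]

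\noindent{\bf Claim:} Let $\ell,\ell'>0$, let $c:[-\ell,\ell']\to X$ be an isometric embedding and let $x$ be a point whose projection onto the image of $c$ is $c(0)$. Then $\psi(t):=d^2(x,c(t))-t^2$ is constant.\\
{\bf Proof of claim:} The function $\psi$ is continuous and, by \eqref{cn}, convex. By \eqref{pyth}, $\psi\geq\psi(0)$. Let $T$ be the mapping in (iii) for $A:=c([0,\ell'])$ and $b:=c(-\ell)$. For $h\in(0,\ell']$, put $y:=c(h)$, $t:=-\lambda\ell$ and $\delta:=(1-\lambda)h$. Then $Tx=c(t)$ and $Ty=c(t+\delta)$, so \eqref{p2} reads
$$2\delta^2\leq\psi(t+\delta)-\psi(t)+2\delta h.$$
Dividing by $\delta$ and letting $h\to0$, we get $\psi'_+(t)\geq0$. As $\lambda$ is arbitrary, $\psi$ is nondecreasing on $[-\ell,0]$, and hence constant there. Reversing $c$ gives the same on $[0,\ell']$.\hfill$\blacksquare$\\[1mm]

Consider a triangle with distinct vertices $x,p,q$, in which $[p,q]$ is a longest side. By \eqref{pyth}, the projection of $x$ onto $[p,q]$ is not an endpoint. By the claim, the distances from $x$ to the points of $[p,q]$ are the same as in the Euclidean comparison triangle. By the flat triangle lemma \cite[II.2.9 and II.2.10]{BriHae99}, such an equality forces the convex hulls of the two triangles to be isometric. It follows that \eqref{cn} is always an equality.

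That this implies (iv) is well known; we recall the argument. Fix $o\in X$ and put $\kappa(x,y):=\ql{ox}{oy}$. Then $\kappa$ is symmetric, is affine along geodesics in each variable, and satisfies $\kappa(o,\cdot)=0$. Hence any finite sum $\sum_jc_j\kappa(x_j,\cdot)$ can be written as $r(\kappa(p,\cdot)-\kappa(q,\cdot))$: add a multiple of $\kappa(o,\cdot)$ so that the coefficients sum to zero, and collect the terms of each sign by iterated convex combinations. Then
$$\sum_{j,l}c_jc_l\kappa(x_j,x_l)=r^2d^2(p,q)\geq0.$$
So there is a mapping $f$ of $X$ into a Hilbert space with $\kappa(x,y)=\langle f(x),f(y)\rangle$. It is an isometric embedding, and its image is convex because $X$ is geodesic.
\end{proof}

We finish with a part of the linear theory which does survive. Given self-mappings $F_1,\ldots,F_m$, we define their {\it combinations}, each with a vector of {\it weights} in $\R^m$, as follows. Each $F_j$ is a combination, whose weights form the $j$th unit vector. If $T$ and $T'$ are combinations with weights $w$ and $w'$, then so are $T\circ T'$, with weights $w+w'$, and $(1-\lambda)T\oplus\lambda T'$, with weights $(1-\lambda)w+\lambda w'$.

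\begin{theorem}\label{th-disp}
Let $X$ be a complete CAT(0) space, let $F_1,\ldots,F_m:X\to X$ satisfy property $(P_2)$ and let $T$ be a combination of them with weights $w$. Then
$$\tau(T)\leq\sum_{j=1}^mw_j\,\tau(F_j).$$
In particular, every combination of metric projections has minimal displacement zero.
\end{theorem}

\begin{proof}
Fix $o\in X$ and let $B_R$ be the closed ball of radius $R$ around it. Call $\delta\geq0$ {\it admissible} for a mapping if that mapping sends $B_R$ into $B_{R+\delta}$ for all large $R$.\\[1mm]

\noindent{\bf Claim:} If $F$ satisfies property $(P_2)$, then every $\delta>\tau(F)$ is admissible for $F$.\\
{\bf Proof of claim:} Choose $p$ with $\beta:=d(p,Fp)<\delta$, and put $q:=Fp$ and $r:=d(o,q)$. Let $x\in X$ and $y:=Fx$. From \eqref{p2} and $d(p,y)\leq d(y,q)+\beta$, we get
$$d^2(y,q)-d^2(x,q)\leq2\beta d(y,q)-d^2(x,y).$$
Hence, by \eqref{cs},
\begin{align*}
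d^2(y,o)-d^2(x,o)&=d^2(y,q)-d^2(x,q)+2\ql{xy}{oq}\\
&\leq2\beta d(y,q)-d^2(x,y)+2rd(x,y)\\
&\leq2\beta(d(y,o)+r)+r^2.
\end{align*}
For $x\in B_R$, this gives $d(y,o)\leq\beta+\sqrt{R^2+(\beta+r)^2}$, which is at most $R+\delta$ when $R$ is large.\hfill$\blacksquare$\\[1mm]

Admissible numbers add up under composition. By the convexity of $d(o,\cdot)$, they also combine convexly under convex combinations. So every $\delta>\sum_jw_j\tau(F_j)$ is admissible for $T$. Since $T$ is nonexpansive, Kirk's theorem gives a fixed point $x\in B_R$ of $P_{B_R}\circ T$. For large $R$, we then have $d(x,Tx)=d(Tx,B_R)\leq\delta$.
\end{proof}

By Theorem~\ref{th-four}, minimal displacement zero does not imply asymptotic regularity for all combinations. To pass from one to the other we use the following auxiliary lemma, whose proof joins the product construction of \cite{Sip18} with the limits of distances studied by Reich and Shafrir \cite{ReiSha87}.

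\begin{lemma}\label{lem-one}
Let $X$ be a CAT(0) space, let $F:X\to X$ satisfy property $(P_2)$, let $N:X\to X$ be nonexpansive and let $\lambda\in(0,1)$. Put $T:=(1-\lambda)F\oplus\lambda N$. Then $d(T^nx_0,T^{n+1}x_0)\to\tau(T)$ for all $x_0\in X$.
\end{lemma}

\begin{proof}
Put $x_n:=T^nx_0$ and $d_k:=\lim_nd(x_n,x_{n+k})$. Fix $k\geq1$, and write $x:=x_n$, $y:=x_{n+k}$, $a:=Fx$, $b:=Fy$, $u:=Tx$ and $v:=Ty$. Since $d(a,b)\leq d(x,y)$ and $d(u,v)\leq(1-\lambda)d(a,b)+\lambda d(x,y)$, we have $d(a,b)\to d_k$ as $n\to\infty$.

By \cite[Proposition 2.3]{Sip18}, taking the convex combination of the two coordinates is the metric projection onto the diagonal of $X^2$, for the CAT(0) metric in which the squared distances in the two factors have weights $1-\lambda$ and $\lambda$. Property $(P_2)$ of this projection, together with \eqref{cs}, gives
$$d^2(u,v)\leq(1-\lambda)\ql{ab}{uv}+\lambda d(x,y)d(u,v).$$
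So $\liminf_n\ql{uv}{ab}\geq d_k^2$. By \eqref{p2}, also $\liminf_n\ql{xy}{ab}\geq d_k^2$. On the other hand,
$$\ql{xy}{ab}+\ql{uv}{ab}=\ql{xv}{ab}+\ql{uy}{ab}\leq d(a,b)\,(d(x,v)+d(u,y)).$$
In the limit, $2d_k^2\leq d_k(d_{k+1}+d_{k-1})$, and hence $2d_k\leq d_{k+1}+d_{k-1}$. As $d_0=0$, it follows that for all $k$ and all $p\in X$,
$$kd_1\leq d_k\leq d(x_0,T^kx_0)\leq2d(x_0,p)+kd(p,Tp).$$
Thus $d_1\leq\tau(T)$, and the reverse inequality is trivial.
\end{proof}

\begin{corollary}\label{cor-pos}
Let $X$ be a complete CAT(0) space, let $F_1,\ldots,F_m:X\to X$ satisfy property $(P_2)$, let $N$ be any combination of them and let $\lambda\in(0,1)$. Put $T:=(1-\lambda)F_1\oplus\lambda N$.
\begin{enumerate}[(i)]
\item If each $F_j$ is asymptotically regular, then so is $T$.
\item If $Fix(T)\neq\emptyset$, then $T$ is asymptotically regular and each of its orbits $\Delta$-converges to a fixed point.
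\end{enumerate}
\end{corollary}

\begin{proof}
In both cases $\tau(T)=0$, in the first one by Theorem~\ref{th-disp}. So $T$ is asymptotically regular by Lemma~\ref{lem-one}. In a complete CAT(0) space, the orbits of a nonexpansive, asymptotically regular mapping with a fixed point $\Delta$-converge to fixed points \cite[Section 6]{AriLeuLop14}.
\end{proof}

Any iterated convex combination of at most three mappings has the form considered in this corollary, so the number four in Theorem~\ref{th-four} is the least possible. More precisely, fix a way of bracketing and weighting a convex combination of independently chosen mappings. If one of its two outermost terms is a single mapping, then the conclusion of Theorem~\ref{th-sipos} holds, by Corollary~\ref{cor-pos}. Otherwise, each of the two terms splits into two further ones. Substituting $P_{A_j}$ for all the mappings in the $j$th of these four terms yields the mapping of Theorem~\ref{th-four}, so the conclusion fails.

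\end{document}
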